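# Split-Step AltLoRA: Towards Optimal Momentum in Alternating Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

AltLoRA trains the two factors of a low-rank adapter in turn and keeps a realigned momentum buffer for each. We ask whether this momentum does what it does in full fine-tuning, where it permits larger learning rates and improves the dependence on the Hessian condition number from $\kappa$ to $\sqrt\kappa$. In the worst case it does neither. For every momentum coefficient, AltLoRA is unstable once the learning rate exceeds $2/\lambda_{\rm core}$, where $\lambda_{\rm core}$ is the largest curvature on the $r\times r$ block that both factors can change. Moreover, no pair of time-invariant linear momentum rules has a worst-case local rate below $(1-1/\kappa)^2$, which is within $\kappa^{-2}$ of using no momentum. We then show that postponing part of each update to that factor's next turn removes both obstructions, with no extra gradients or buffers. The resulting method matches the heavy-ball rate for every stable choice of hyperparameters and attains Polyak's rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Acceleration of this order requires the postponed fraction to be $1/2+\mathcal O(\kappa^{-1/2})$.

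## 1 Introduction

Low-rank adaptation (LoRA [1]) adds a trainable product $BA$, with $B\in\mathbb R^{k\times r}$ and $A\in\mathbb R^{r\times d}$, to a frozen weight matrix. A recurring goal is to make its optimizer behave like that of full fine-tuning within $\mathcal O(kr+dr)$ memory. AltLoRA, due to Yu, Wang, Chen and Xue [2], combines two ideas for this purpose. It alternates between the factors, so that each gradient step is an exact projection of the full gradient. It also projects each momentum buffer onto the current subspace, which keeps the method transformation-invariant.

The momentum is introduced in [2] for acceleration, but the convergence analysis there switches it off. This leaves a basic question: **does momentum still accelerate when the factors take turns?**

Each buffer reads the gradient only on every second turn. An oscillation of period two therefore looks like a constant signal, which averaging does not damp. LoRA always has directions in which such an oscillation can occur, because a change $BXA$ of the adapter can be made through either factor. We turn this observation into sharp lower bounds and then remove its cause. Table 1 summarizes the results.

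**Table 1: Worst-case local behavior for curvatures in $[\mu,\Lambda]$, with $\kappa=\Lambda/\mu$ and momentum coefficient $\beta$.** Rates of alternating methods are per sweep, meaning one turn of each factor.

| Method | Learning-rate threshold | Best rate | Space |
|---|---|---|---|
| Full fine-tuning with momentum [3] | $\frac2\Lambda\frac{1+\beta}{1-\beta}$ | $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ | $\mathcal O(kd)$ |
| AltLoRA without momentum | $\frac2\Lambda$ | $\frac{\kappa-1}{\kappa+1}$ | $\mathcal O(kr+dr)$ |
| AltLoRA with momentum | $\frac2\Lambda$ | $\ge(1-\frac1\kappa)^2$ | $\mathcal O(kr+dr)$ |
| Split-step AltLoRA | $\frac2\Lambda\frac{1+\beta}{1-\beta}$ | $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ | $\mathcal O(kr+dr)$ |

We make three contributions.

- We prove that AltLoRA's learning rate has a ceiling independent of $\beta$, and that no time-invariant linear redesign of its two buffers gives worst-case acceleration (Theorems 1 and 2).
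- We introduce **split-step AltLoRA** and show that it recovers the whole stability region and the rate of the heavy-ball method (Theorem 3). We also give a dimension-free finite-time bound (Theorem 5).
- We find the unique minimax hyperparameters and show that about half of each update must be postponed (Theorem 4).

## 2 Preliminary

We absorb the pretrained weight into the loss $L$, set the scaling factor to one, and write $W=BA$ for the adapter. We assume that $L$ is $C^2$, gradients are exact, there is no weight decay, and $r<\min(k,d)$.

Let $P_W$ and $Q_W$ be the orthogonal projections onto the column and row spaces of $W$. Fix a rank-$r$ matrix $W_\star$ with projections $P,Q$ and gradient $G=\nabla L(W_\star)$. We assume it is stationary among rank-$r$ matrices, so $PG=0$ and $GQ=0$. The gradient $G$ itself need not vanish.

The directions available to $A$ and to $B$ are
$$T_A=\{e:Pe=e\},\qquad T_B=\{e:eQ=e\}.$$
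Their sum $T$ is the tangent space at $W_\star$. We call their $r^2$-dimensional intersection $\mathcal C$ the **core**. The maps $\mathcal Pe=Pe$ and $\mathcal Qe=eQ$ are commuting orthogonal projections on $T$. The Riemannian Hessian [4] is the symmetric operator
$$He=\Pi_T\nabla^2L(W_\star)[e]+(W_\star^{+})^\top e^\top G+Ge^\top(W_\star^{+})^\top,\qquad e\in T. \tag{1}$$
Here $\Pi_T$ is the orthogonal projection onto $T$, and $W_\star^+$ is the pseudoinverse. Throughout, $W_\star$ is a nondegenerate local minimizer:
$$\mu I\preceq H\preceq\Lambda I,\qquad 0<\mu<\Lambda,\qquad\kappa=\Lambda/\mu .$$

**Notation.** Matrices carry the Frobenius norm, linear operators carry the induced norm, and $\|e\|_H^2=\langle e,He\rangle$. Let $\lambda_{\rm core}$ and $\lambda_{\rm blk}$ be the maxima of $\|e\|_H^2$ over unit vectors in $\mathcal C$ and in $T_A\cup T_B$, respectively. Thus $\mu\le\lambda_{\rm core}\le\lambda_{\rm blk}\le\Lambda$. For a learning rate $\eta>0$ and momentum coefficient $\beta\in[0,1)$, put
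$$h=\eta(1-\beta),\qquad q_\lambda(z)=(z-1)(z-\beta)+h\lambda z .$$
The polynomial $q_\lambda$ is the characteristic polynomial of the heavy-ball method at curvature $\lambda$.

## 3 Methodology

### 3.1 What Alternating Buffers Cannot See

As a model of the core, take scalar factors and $L(W)=\frac\lambda2(W-W_\star)^2$. Let $w_n$ be the error before the $n$-th turn and $d_n$ the change made on that turn. AltLoRA becomes
$$d_n=\beta d_{n-2}-h\lambda w_n,\qquad w_{n+1}=w_n+d_n .$$
When $\eta\lambda=2$, the sequences $w_n=(-1)^n$ and $d_n=-2w_n$ solve this recursion for every $\beta$. One buffer always sees a positive gradient, the other always sees a negative one, and each undoes the other's step. A single buffer would average the two signs. At $\beta=0.9$ it would stay stable for all $\eta\lambda<38$.

### 3.2 Splitting the Update Across Turns

We apply a fraction $1-\theta$ of each update immediately. The remaining fraction $\theta\in[0,1]$ is applied at the start of the same factor's next turn, after realignment and before backpropagation. Setting $\theta=0$ gives AltLoRA. **Split-step AltLoRA** uses
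$$\theta=\frac{\sqrt\beta}{1+\sqrt\beta}. \tag{2}$$

> **Algorithm 1: One sweep.** Initially $M^A=0$, $M^B=0$ and $(A_{\rm old},B_{\rm old})=(A,B)$.
>
> **Update $A$:**
> 1. $M^A\gets(B^\top B)^{-1}B^\top B_{\rm old}M^A$, then $B_{\rm old}\gets B$
> 2. $A\gets A-\theta\eta M^A$
> 3. Compute $\nabla_AL$ and set $M^A\gets\beta M^A+(1-\beta)(B^\top B)^{-1}\nabla_AL$
> 4. $A\gets A-(1-\theta)\eta M^A$
>
> **Update $B$:**
>
> 5. $M^B\gets M^BA_{\rm old}A^\top(AA^\top)^{-1}$, then $A_{\rm old}\gets A$
> 6. $B\gets B-\theta\eta M^B$
> 7. Compute $\nabla_BL$ and set $M^B\gets\beta M^B+(1-\beta)\nabla_BL\,(AA^\top)^{-1}$
> 8. $B\gets B-(1-\theta)\eta M^B$

Define the velocities $U=-\eta P_WB_{\rm old}M^A$ and $V=-\eta M^BA_{\rm old}$. While the rank stays $r$, a sweep is the map $(W,U,V)\mapsto(W',U',V')$ given by
$$\begin{aligned}
X&=W+\theta U,& \bar U&=\beta U-hP_W\nabla L(X),& \bar W&=X+(1-\theta)\bar U,\\
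Y&=\bar W+\theta VQ_{\bar W},& V'&=(\beta V-h\nabla L(Y))Q_{\bar W},& W'&=Y+(1-\theta)V',
\end{aligned} \tag{3}$$
and $U'=P_{W'}\bar U$. The factors do not appear in (3), so the method is transformation-invariant for every $\theta$. The map acts on the manifold of states with $\operatorname{rank}W=r$, $U=P_WU$ and $V=VQ_W$. It is $C^1$ near its fixed point $(W_\star,0,0)$.

**Lemma 1.** *The derivative of (3) at the fixed point is the map $J:(e,u,v)\mapsto(e',u',v')$ on $T\times T_A\times T_B$ given by*
$$\begin{aligned}
f&=e+\theta u,& u'&=\beta u-h\mathcal PHf,\\
g&=f+(1-\theta)u'+\theta v,& v'&=\beta v-h\mathcal QHg,\qquad e'=g+(1-\theta)v'.
\end{aligned} \tag{4}$$

We call the spectral radius $\rho$ of $J$ the **local rate**, and write $W_t$ for the adapter after $t$ sweeps. If $\rho<\rho'<1$, then $\|W_t-W_\star\|=\mathcal O(\rho'^{\,t})$ from all states sufficiently near the fixed point.

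**Time Complexity and Space Complexity.** Relative to AltLoRA, each turn needs one more matrix addition. The stored matrices and the number of backward passes are unchanged, and (2) introduces no hyperparameter.

## 4 Theoretical Analysis

### 4.1 A Learning-Rate Ceiling

**Theorem 1.** *Consider AltLoRA ($\theta=0$) with any $\beta\in[0,1)$.*

*(a) If $\eta\lambda_{\rm blk}<2$, then $\rho<1$.*

*(b) If $\eta\lambda_{\rm core}>2$, then $J$ has a real eigenvalue greater than one. If also $\beta>0$, the fixed point has a neighborhood that the run from $(W_0,0,0)$ leaves, for almost every rank-$r$ matrix $W_0$ near $W_\star$.*

Part (b) holds for each individual loss, however the Hessian couples the core to other directions. Together, the two parts show that the worst-case threshold is exactly $2/\Lambda$ for every $\beta$.

### 4.2 Linear Momentum Rules Do Not Accelerate

One might hope to avoid the ceiling by replacing the exponential average with a better filter.

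**Definition 1.** A *linear momentum rule* is specified by two real sequences $(a_j)_{j\ge0}$ and $(b_j)_{j\ge0}$. In sweep $t$, it computes the scaled gradient $\Delta_t=(B^\top B)^{-1}\nabla_AL$ at the current adapter and sets
$$A\gets A-\sum_{j=0}^ta_j\Delta_{t-j}.$$
Stored gradients are realigned on every turn as in line 1 of Algorithm 1. The factor $B$ is then updated in the same way, using its own scaled gradients and the weights $b_j$.

AltLoRA has $a_j=b_j=\eta(1-\beta)\beta^j$. The definition also covers Nesterov momentum as implemented in deep-learning libraries, mixtures of buffers, negative weights, unlimited memory, and different hyperparameters for the two factors. Consider the quadratic losses
$$L_\lambda(W)=\tfrac\mu2\|W-W_\star\|^2+\tfrac{\lambda-\mu}2\|P(W-W_\star)Q\|^2,\qquad\lambda\in[\mu,\Lambda].$$
Each is $\mu$-strongly convex and $\Lambda$-smooth.

**Theorem 2.** *Fix a linear momentum rule and a number $\tau>0$. Suppose that for each $L_\lambda$ there is a constant $C$ such that*
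$$\|W_t-W_\star\|\le C\tau^t\|W_0-W_\star\|$$
*for all $t$ and all rank-$r$ matrices $W_0$ in some neighborhood of $W_\star$. Then $\tau\ge(1-1/\kappa)^2$.*

By Theorem 3 below, the choice $\beta=0$, $\eta=2/(\mu+\Lambda)$ already guarantees the rate
$$\frac{\kappa-1}{\kappa+1}=\frac{(1-1/\kappa)^2}{1-\kappa^{-2}} .$$
Hence the best linear momentum rule saves at most an $\mathcal O(1/\kappa)$ fraction of the sweeps in the worst case.

### 4.3 Convergence Analysis

Let $R$ be the largest modulus of a root of $q_\mu$ or $q_\Lambda$. This is the heavy-ball rate on a quadratic with extreme curvatures $\mu$ and $\Lambda$. It satisfies $R<1$ exactly when $\eta\Lambda<2(1+\beta)/(1-\beta)$.

**Theorem 3.** *For every $(\eta,\beta)$ with $R<1$, split-step AltLoRA has $\rho\le R$.*

In particular, suppose $W_\star$ is a nondegenerate unconstrained minimizer. Then $H$ is a compression of $\nabla^2L(W_\star)$, so we may take $\mu,\Lambda$ to be the extreme eigenvalues of the full Hessian. A split-step sweep then contracts asymptotically at least as much as a step of full fine-tuning with the same stable hyperparameters.

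The next result shows that the fraction (2) is forced at the optimum. Let $\bar\rho(\eta,\beta,\theta)$ be the supremum of $\rho$ over all $H$ with $\mu I\preceq H\preceq\Lambda I$. Every such $H$ arises from a quadratic loss minimized at $W_\star$. Put $\rho_\star=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Theorem 4.** *Let $\eta>0$, $\beta\in[0,1)$ and $\theta\in[0,1]$.*

*(a) We have $\bar\rho\ge\rho_\star$, with equality if and only if*
$$\eta=\frac1{\sqrt{\mu\Lambda}},\qquad\beta=\rho_\star^2,\qquad\theta=\frac12-\frac1{2\sqrt\kappa}. \tag{5}$$

*(b) If $\theta\ne1/2$, then $1-\bar\rho\le\dfrac{16}{|1-2\theta|\,\kappa}$.*

The parameters (5) satisfy (2). By (b), a rate $1-\Omega(\kappa^{-1/2})$ requires $\theta=1/2+\mathcal O(\kappa^{-1/2})$. Postponing the whole update fails, just as postponing none of it does.

Finally, we give a finite-time guarantee.

**Theorem 5.** *Suppose also that $G=0$, $\|\nabla^2L(W_\star)\|\le\Lambda$, $\kappa\ge2$, and $\nabla^2L$ is $\Gamma$-Lipschitz. Let $\delta_0=\min\{\sigma_r(W_\star),\Lambda/\Gamma\}$. There are absolute constants $c,C>0$ with the following property. If $W_0$ has rank $r$ and $\|W_0-W_\star\|\le c\,\delta_0\kappa^{-6}$, then Algorithm 1 with (5) keeps rank $r$ and satisfies*
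$$\|W_t-W_\star\|\le C\kappa^{5/2}e^{-t/\sqrt\kappa}\,\|W_0-W_\star\|\qquad\text{for all }t.$$

Thus $\mathcal O(\sqrt\kappa\log(\kappa/\varepsilon))$ sweeps reduce the error by a factor $\varepsilon$, independently of $k,d,r$ and $\sigma_1(W_\star)/\sigma_r(W_\star)$. We have not optimized the powers of $\kappa$ in the radius and the prefactor.

## 5 Worked Examples

**Low-rank approximation.** Let $L(W)=\frac12\|W-M\|^2$ with $\sigma_r(M)>\sigma_{r+1}(M)$, and let $W_\star$ be the truncated SVD of $M$. Formula (1) gives $H\succ0$ and $\lambda_{\rm core}=\lambda_{\rm blk}=1$. AltLoRA's threshold is therefore exactly $\eta=2$, for every such target and every $\beta$.

**A linear layer.** The slowdown also occurs instance by instance in ordinary regression.

**Corollary 1.** *Let $L(W)=\frac12\operatorname{tr}\big((W-W_\star)\Sigma(W-W_\star)^\top\big)$ with $\Sigma\succ0$. Let the columns of $Z$ be an orthonormal basis of the row space of $W_\star$. For every $\eta$ and $\beta$, AltLoRA has $\rho\ge1-4/\operatorname{cond}(Z^\top\Sigma Z)$.*

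**The size of the gap.** Take $\kappa=10^4$. At the asymptotic rates in Table 1, reducing the error by $10^6$ takes about 69,078 sweeps without momentum. No linear momentum rule brings this below 69,074 in the worst case. The split step takes about 691.

## 6 Conclusion

Realigning the buffers makes AltLoRA's momentum transformation-invariant, but alternation removes its worst-case gains in stability and speed. Postponing about half of each update restores both.

Our results are local. They assume exact gradients, time-invariant coefficients and a minimizer of rank exactly $r$. They do not address noise averaging or the second moments of AltLoRA+, and we report no experiments. Rates are per sweep, and a sweep uses two backward passes, as in AltLoRA.

## A Related Work

**Alternating Low-Rank Updates.** The scaled gradients and realignment steps in Algorithm 1 are those of [2]. LoFT [5] also combines alternation with recalibrated moments, in an Adam-type scheme that we do not analyze. The closest local analysis is [6], which finds the optimal over-relaxation for exact alternating minimization. For two-block least squares with identity diagonal blocks, [7] obtains acceleration by tuning step sizes. Both rely on solving or perfectly preconditioning the block subproblems, whereas we take one gradient per block. Acceleration for joint low-rank updates is studied in [8, 9].

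**Momentum in Cyclic Block Methods.** For convex losses, [10] proves convergence of the cyclic heavy-ball method when each step size is below $2(1-\beta)$ divided by the block smoothness constant; see also [11]. Theorem 1(a) is a local counterpart of that result. Theorem 1(b) shows that a restriction of this form is unavoidable for AltLoRA. Numerical evidence that a randomized accelerated method loses its rate under cyclic ordering appears in [12]. The global failure of heavy-ball acceleration in [13] needs non-quadratic losses, while our obstruction is local and occurs on quadratics.

**Borrowed Techniques.** The move–gradient–move pattern is that of the Störmer–Verlet integrator. Taking square roots of eigenvalues comes from Young's theory of over-relaxation. The change of variable in Theorem 3 and the recurrence in Theorem 5 are those of Chebyshev semi-iteration [14, 15], whose square-root speedup of linear iterations is classical. Our addition is that one-factor turns with realigned buffers realize it, for overlapping blocks and throughout the stability region. Theorem 2 uses the transfer-function view of optimizers [16], and its real-axis argument is in the spirit of parity interlacing in control theory. The use of center-stable manifolds follows [18].

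## B The Proof and Details in Section 3

### B.1 Proof of Lemma 1

Let $\dot P$ be the derivative of $P_W$ at $W_\star$ along $e\in T$. Differentiating $P_W^2=P_W$ gives $(I-P)\dot P(I-P)=0$, so $\dot PG=P\dot PG$. Differentiating $W^\top P_W=W^\top$ and multiplying by $G$ gives $W_\star^\top\dot PG=e^\top G$. Hence $\dot PG=(W_\star^+)^\top e^\top G$.

For $u\in T_A$ we have $u^\top G=0$, so $e^\top G=f^\top G$. The derivative of $P_W\nabla L(X)$ is therefore
$$P\nabla^2L(W_\star)[f]+(W_\star^+)^\top f^\top G=\mathcal PHf .$$
By transposition, the derivative of $\nabla L(Y)Q_{\bar W}$ is $\mathcal QHg$. All other projections in (3) multiply velocities that vanish at the fixed point, so their derivatives contribute nothing. ∎

### B.2 Useful Lemmas

On $T_A\times T_B$, define the symmetric operators
$$D(x,y)=(\mathcal PHx,\mathcal QHy),\qquad O(x,y)=(\mathcal PHy,\mathcal QHx).$$
Then $\mu I\preceq D\preceq\lambda_{\rm blk}I$. For real $\psi$, the quadratic form of $D+\psi O$ is
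$$\tfrac{1+\psi}2\|x+y\|_H^2+\tfrac{1-\psi}2\|x-y\|_H^2 . \tag{6}$$
In particular $D+O\succeq0$, so for $\psi\ge1$,
$$D+\psi O=\psi(D+O)-(\psi-1)D\succeq-(\psi-1)\lambda_{\rm blk}I. \tag{7}$$
We complexify these spaces when discussing eigenvalues. For $\zeta\ne0$, put
$$p(\zeta)=\frac{(\zeta^2-1)(\zeta^2-\beta)}{h\zeta^2},\qquad\psi(\zeta)=(1-\theta)\zeta+\frac\theta\zeta,\qquad S(\zeta)=p(\zeta)I+D+\psi(\zeta)O .$$

**Lemma 2.**

*(i) For $\zeta\notin\{0,\pm1\}$, the number $\zeta^2$ is an eigenvalue of $J$ if and only if $S(\zeta)$ is singular.*

*(ii) If $\eta(1-2\theta)\lambda_{\rm core}<2$, then $1$ is not an eigenvalue of $J$.*

*(iii) If $\eta(1-2\theta)\lambda_{\rm core}>2$, then $J$ has a real eigenvalue greater than $1$.*

*(iv) Suppose $H$ has an eigenvector with eigenvalue $\lambda$ in $T_A\cap\mathcal C^\perp$ or in $T_B\cap\mathcal C^\perp$. Then both roots of $q_\lambda$ have modulus at most $\rho$, and $1-\rho\le2\eta\lambda$.*

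*Proof.* (i) Let $z=\zeta^2$, and write $u=(z-1)x$ and $v=(z-1)\zeta y$. Substitute $(e',u',v')=z(e,u,v)$ in (4). The equation for $e'$ becomes $e=\zeta\psi\,(x+\zeta y)$, and then
$$f=z(x+\psi y),\qquad g=z\zeta(\psi x+y).$$
The two velocity equations become
$$px+\mathcal PH(x+\psi y)=0,\qquad py+\mathcal QH(\psi x+y)=0 .$$
These substitutions are reversible, so they identify the eigenspace with $\ker S(\zeta)$.

(ii) A fixed vector of $J$ has $u+v=0$, so $u=-v=c\in\mathcal C$. Its velocity equations are
$$c/\eta=-\mathcal PH(e+\theta c),\qquad c/\eta=\mathcal QH(e+(1-\theta)c).$$
Pairing both with $c$ and adding gives $2\|c\|^2=\eta(1-2\theta)\|c\|_H^2$. Hence $c=0$. Then $\mathcal PHe=\mathcal QHe=0$, so $He=0$ and $e=0$.

(iii) Choose a unit vector $c\in\mathcal C$ attaining $\lambda_{\rm core}$. For real $\zeta$, the form of $S(\zeta)$ at $(c,-c)$ is $2\big(p+(1-\psi)\lambda_{\rm core}\big)$. It vanishes at $\zeta=1$, where its derivative is
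$$2\big(2/\eta-(1-2\theta)\lambda_{\rm core}\big)<0 .$$
So $S(\zeta)$ has a negative eigenvalue for $\zeta$ slightly above $1$. For large $\zeta$ it is positive definite, because $p$ grows quadratically and $\psi$ at most linearly. Thus $S(\zeta)$ is singular for some $\zeta>1$, and (i) applies.

(iv) If the eigenvector is $x\in T_A\cap\mathcal C^\perp$, then $\mathcal Qx=0$ and
$$S(\zeta)(x,0)=\frac{q_\lambda(\zeta^2)}{h\zeta^2}\,(x,0).$$
The other case is symmetric. Since $q_\lambda(1)\ne0$, part (i) shows that every nonzero root of $q_\lambda$ is an eigenvalue of $J$. The last claim is trivial if $\rho\ge1$. Otherwise the roots $z_1,z_2$ satisfy
$$\frac1{\eta\lambda}\le\frac{q_\lambda'(1)}{q_\lambda(1)}=\frac1{1-z_1}+\frac1{1-z_2}\le\frac2{1-\rho}.\qquad∎$$

**Lemma 3.** *Let $0<\eta_0<2/\Lambda$ and $\psi\in\mathbb C\setminus\{\pm1\}$. Suppose that*
$$S_0=\frac{\psi^2-1}{\eta_0}I+D+\psi O$$
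*is singular. Then either $|\psi|^2\le\eta_0\Lambda-1$, or $\psi$ is real and $\psi^2\le1-\eta_0\mu$.*

*Proof.* Pairing a unit null vector with its image gives
$$\psi^2+\eta_0\gamma\psi+\eta_0m-1=0,$$
with $\gamma$ real and $m\in[\mu,\Lambda]$. If $\psi$ is not real, its conjugate is the other root, so $|\psi|^2=\eta_0m-1\le\eta_0\Lambda-1$.

Now let $\psi$ be real. Replacing $y$ by $-y$, we may take $\psi\ge0$. Suppose both conclusions fail. Then $\psi^2>1-\eta_0\mu$. Also $\psi>\eta_0\Lambda-1$, because $\psi^2>\eta_0\Lambda-1$ and $\eta_0\Lambda-1<1$. Hence
$$\epsilon:=(1+\psi)/\eta_0-\Lambda>0 .$$
If $\psi>1$, then (7) gives $S_0\succeq(\psi-1)\epsilon I\succ0$, a contradiction.

If $\psi<1$, let $\mathcal N=\{(c,-c):c\in\mathcal C\}$. By (6), the form of $S_0$ at $(c,-c)$ is at most $-2(1-\psi)\epsilon\|c\|^2$. So it is negative definite on $\mathcal N$.

On $\mathcal N^\perp$, the core components of $x$ and $y$ agree, which gives $\langle x,y\rangle\ge0$. By (6), the form there is at least
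$$\Big(\frac{\psi^2-1}{\eta_0}+\mu\Big)(\|x\|^2+\|y\|^2)+2\psi\mu\langle x,y\rangle ,$$
so it is positive definite. Therefore $S_0$ has at least $\dim\mathcal N$ negative eigenvalues and at least $\dim\mathcal N^\perp$ positive ones. It is nonsingular, again a contradiction. ∎

## C Proof and Details of Sections 4 and 5

### C.1 Proof of Theorem 1

**(a)** Here $\psi(\zeta)=\zeta$. By Lemma 2(i) and (ii), it suffices to show that $S(\zeta)$ is nonsingular for real $\zeta>1$ and for non-real $\zeta$ with $|\zeta|\ge1$.

For real $\zeta>1$, we have
$$p(\zeta)\ge\frac{\zeta^2-1}{\eta}>(\zeta-1)\lambda_{\rm blk},$$
so $S(\zeta)\succ0$ by (7).

Now let $\zeta=\ell e^{i\phi}$ with $\ell\ge1$ and $\sin\phi\ne0$. A unit null vector would give
$$\zeta^4+h\gamma\zeta^3+(hm-1-\beta)\zeta^2+\beta=0,$$
with $\gamma$ real and $m\le\lambda_{\rm blk}$. Divide by $\zeta^3$, take imaginary parts, and divide by $\sin\phi$. This yields
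$$hm=1+\beta+\ell^2-\frac{\beta(4\cos^2\phi-1)}{\ell^2}\ge2(1-\beta).$$
Thus $\eta m\ge2$, contrary to assumption.

**(b)** Lemma 2(iii) gives a real eigenvalue $z>1$. Let $\varphi\ne0$ be a real linear functional with $\varphi\circ J=z\varphi$.

We claim that $\varphi$ does not vanish on $T\times\{0\}\times\{0\}$. Otherwise $\varphi(e,u,v)=\varphi_A(u)+\varphi_B(v)$. Evaluating the eigenvalue equation at $(0,0,v)$ gives $\beta\varphi_B=z\varphi_B$, so $\varphi_B=0$. Evaluating it at $(0,u,0)$ then gives $\varphi_A=0$, a contradiction.

For $\beta>0$ and $\theta=0$, each turn in (4) is invertible, so the sweep is a local $C^1$ diffeomorphism. We use the center-stable manifold theorem [17, Theorem III.7]. It states that all forward orbits remaining in a suitable neighborhood of a fixed point of such a map lie on a $C^1$ embedded disc. That disc is tangent to the sum $E^{cs}$ of the generalized eigenspaces with eigenvalues of modulus at most one.

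Since $\varphi$ annihilates $E^{cs}$, the disc lies locally in the zero set of a $C^1$ function whose derivative at the fixed point is $\varphi$. By the claim, the restriction of this function to $\{(W,0,0)\}$ has nonzero derivative at $W_\star$. Its nearby zeros therefore form a hypersurface of the rank-$r$ manifold, which has measure zero. ∎

### C.2 Proof of Theorem 2

**Step 1: generating functions.** For $L_\lambda$, the operator $H$ equals $\lambda$ on $\mathcal C$, and equals $\mu$ on $T_A\cap\mathcal C^\perp$ and on $T_B\cap\mathcal C^\perp$. All three spaces are nonzero.

Differentiate $W_t$ with respect to $W_0$ at $W_\star$. The stored gradients vanish there, so realignment contributes nothing to first order. The derivative acts on the three spaces by scalars $c_t,x_t,y_t$, each starting at $1$. They satisfy
$$x_{t+1}=x_t-\mu\sum_{j\le t}a_jx_{t-j},\qquad y_{t+1}=y_t-\mu\sum_{j\le t}b_jy_{t-j},$$
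$$\bar c_t=c_t-\lambda\sum_{j\le t}a_jc_{t-j},\qquad c_{t+1}=\bar c_t-\lambda\sum_{j\le t}b_j\bar c_{t-j}.$$
Let $a(w)=\sum a_jw^j$ and $b(w)=\sum b_jw^j$, initially as formal series. The generating functions of $x_t$, $y_t$ and $c_t$ are
$$\frac1{1-w+\mu wa(w)},\qquad\frac1{1-w+\mu wb(w)},\qquad\frac1{1-w(\lambda a(w)-1)(\lambda b(w)-1)}. \tag{8}$$

The hypothesis bounds all three sequences by $C\tau^t$. Hence the functions (8) are analytic in $|w|<1/\tau$. Solving the first two for $a$ and $b$ shows that these series converge near $0$ and extend meromorphically to this disc. They are real on the real axis away from their poles. No denominator in (8) has a zero in the disc.

**Step 2: choice of the loss.** Suppose $\tau<(1-1/\kappa)^2$. Choose $\lambda$ close enough to $\Lambda$ that
$$w_*:=(1-\mu/\lambda)^{-2}<1/\tau .$$
We also require that $\lambda a-1$ does not vanish at a pole of $b$, and that $\lambda b-1$ does not vanish at a pole of $a$. This excludes only countably many values of $\lambda$.

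**Step 3: two angles.** On $[0,w_*]$, the functions $\sqrt w(\lambda a-1)$ and $\sqrt w(\lambda b-1)$ are continuous paths in the circle $\mathbb R\cup\{\infty\}$. Lift them to continuous real functions with $\alpha_A(0)=\alpha_B(0)=0$ and
$$\tan\alpha_A=\sqrt w\,(\lambda a-1),\qquad\tan\alpha_B=\sqrt w\,(\lambda b-1).$$

Suppose $\alpha_A+\alpha_B=\pi/2$ at some point. If both tangents are finite, their product is $1$, and the third denominator in (8) vanishes. Otherwise one tangent is infinite and the other is zero, which Step 2 excludes. By continuity,
$$\alpha_A+\alpha_B<\pi/2\quad\text{on }[0,w_*]. \tag{9}$$

Next define
$$\chi(w)=\arctan\Big(\sqrt w\,\Big[\frac\lambda\mu\Big(1-\frac1w\Big)-1\Big]\Big).$$
As $w\downarrow0$, we have $\chi(w)\to-\pi/2$. An equality $\alpha_A(w)=\chi(w)$ would make the first denominator in (8) vanish. Hence $\alpha_A>\chi$ on $(0,w_*]$, and likewise $\alpha_B>\chi$.

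At $w_*$, the square bracket equals $1-\mu/\lambda=w_*^{-1/2}$. So $\chi(w_*)=\pi/4$, and both angles exceed $\pi/4$ there. This contradicts (9). ∎

### C.3 Proof of Theorem 3

Put $\omega=\sqrt\beta$ and $\eta_0=h/(1+\omega)^2$. With the choice (2), direct expansion gives
$$\psi(\zeta)=\frac{\zeta+\omega/\zeta}{1+\omega},\qquad p(\zeta)=\frac{\psi(\zeta)^2-1}{\eta_0},\qquad\eta(1-2\theta)=\eta_0 .$$
Thus $S(\zeta)$ is exactly the operator $S_0$ of Lemma 3.

Since $R<1$, we have $q_\Lambda(-1)>0$. Therefore $h\Lambda<2(1+\beta)$, which implies $\eta_0\Lambda<2$. By Lemma 2(ii), $1$ is not an eigenvalue of $J$. Also $R\ge\omega$, because the roots of $q_\mu$ have product $\beta$.

Let $\mathcal E$ be the set of $\psi\in\mathbb C$ for which both roots of $\zeta^2-(1+\omega)\psi\zeta+\omega$ satisfy $|\zeta|^2\le R$. By the Joukowski map, $\mathcal E$ is the filled, possibly degenerate, ellipse centered at zero with semi-axes
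$$\frac{\sqrt R+\omega/\sqrt R}{1+\omega}\ \text{ (real)},\qquad\frac{\sqrt R-\omega/\sqrt R}{1+\omega}\ \text{ (imaginary)}.$$
The identity
$$q_\lambda(\zeta^2)=(\zeta^2+\omega)^2-(1+\omega)^2(1-\eta_0\lambda)\zeta^2$$
shows that $\pm\sqrt{1-\eta_0\lambda}\in\mathcal E$ for $\lambda=\mu$ and $\lambda=\Lambda$.

By convexity, $\mathcal E$ contains every real $\psi$ with $\psi^2\le1-\eta_0\mu$. If $\eta_0\Lambda\ge1$, it contains the point $i\sqrt{\eta_0\Lambda-1}$ on its minor axis, and hence the whole disc $|\psi|^2\le\eta_0\Lambda-1$.

Now let $\zeta^2\ne0$ be an eigenvalue of $J$. If $\psi(\zeta)=\pm1$, then $\zeta^2\in\{1,\beta\}$, so $\zeta^2=\beta\le R$. Otherwise Lemmas 2(i) and 3 give $\psi(\zeta)\in\mathcal E$, so $|\zeta|^2\le R$. ∎

### C.4 Proof of Theorem 4

We may assume $\bar\rho<1$. We use two kinds of test instance.

*Uncoupled instances.* Taking $H=\mu I$ and $H=\Lambda I$ in Lemma 2(iv) shows that the roots of $q_\mu$ and $q_\Lambda$ have modulus at most $\bar\rho$.

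*A coupled instance.* Choose unit vectors $x\in T_A\cap\mathcal C^\perp$ and $y\in T_B\cap\mathcal C^\perp$. Put $m=(\Lambda+\mu)/2$ and $\delta=(\Lambda-\mu)/2$. Define
$$Hx=mx-\delta y,\qquad Hy=my-\delta x,$$
and let $H=\mu I$ on the orthogonal complement of $x$ and $y$. Then $h\zeta^2S(\zeta)(x,y)=F(\zeta)(x,y)$, where
$$F(\zeta)=(\zeta^2-1)(\zeta^2-\beta)+hm\zeta^2-h\delta\big((1-\theta)\zeta^3+\theta\zeta\big).$$
Since $F(1)=h\mu$ and $F(-1)=h\Lambda$ are nonzero, Lemma 2(i) shows that all four roots $\zeta_i$ satisfy $|\zeta_i|^2\le\bar\rho$.

**(a)** The uncoupled instances give
$$h\mu=q_\mu(1)\ge(1-\bar\rho)^2,\qquad h\Lambda=q_\Lambda(1)\le(1+\bar\rho)^2 .$$
Dividing yields $\bar\rho\ge\rho_\star$. If equality holds, both inequalities are tight, so both roots of $q_\mu$ equal $\rho_\star$. Hence $\beta=\rho_\star^2$ and $h\mu=(1-\rho_\star)^2$, which gives $\eta=1/\sqrt{\mu\Lambda}$.

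The roots of $F$ then have product $\beta=\rho_\star^2$, so each satisfies $|\zeta_i|^2=\rho_\star$. Their sum is real, and therefore $\sum\zeta_i=\rho_\star\sum\zeta_i^{-1}$. By Vieta's formulas this reads
$$h\delta(1-\theta)=\rho_\star\,h\delta\theta/\beta .$$
Thus $\theta=\rho_\star/(1+\rho_\star)$, as in (5).

Conversely, (5) satisfies (2) and gives $q_\mu=(z-\rho_\star)^2$ and $q_\Lambda=(z+\rho_\star)^2$. Theorem 3 then yields $\bar\rho\le\rho_\star$.

**(b)** Let $\theta<1/2$. Lemma 2(iii) with $H=\Lambda I$ forces $\eta(1-2\theta)\Lambda\le2$. Lemma 2(iv) with $H=\mu I$ then gives
$$1-\bar\rho\le2\eta\mu\le\frac4{(1-2\theta)\kappa}.$$

Let $\theta>1/2$. Then
$$F'(1)=2(1-\beta)+2h\mu+h\delta(2\theta-1)\ge\tfrac12h\Lambda(2\theta-1).$$
Consequently
$$\frac{(2\theta-1)\kappa}2\le\frac{F'(1)}{F(1)}=\sum_{i=1}^4\frac1{1-\zeta_i}\le\frac4{1-\sqrt{\bar\rho}}\le\frac8{1-\bar\rho}.\qquad∎$$

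### C.5 Proof of Theorem 5

Below, $C$ denotes absolute constants that may change from line to line. Under (5), we have $\omega=\rho_\star>1/6$, $\eta_0=1/\Lambda$ and $h\Lambda\le4$. In particular $\|J\|\le C$.

**Step 1: powers of $J$.** Put $K_A=I-\mathcal PH/\Lambda$, $K_B=I-\mathcal QH/\Lambda$ and $K=K_BK_A$. Both $K_A$ and $K_B$ are self-adjoint in the $H$-inner product, with spectra in $[0,1]$. Theorem 3 with $\beta=0$ and $\eta=1/\Lambda$ bounds the spectral radius of $K$ by $1-1/\kappa$. Hence the positive semidefinite operator $K_A^{1/2}K_BK_A^{1/2}$ has spectrum in $[0,1-1/\kappa]$.

For a polynomial $\pi(x)=\pi(0)+x\pi_1(x)$, we have
$$\pi(K)=\pi(0)I+K_BK_A^{1/2}\,\pi_1\big(K_A^{1/2}K_BK_A^{1/2}\big)\,K_A^{1/2}.$$
It follows that
$$\|\pi(K)\|_H\le|\pi(0)|+\max_{[0,1-1/\kappa]}|\pi'| . \tag{10}$$

Consider an orbit of (4) from a unit vector. It satisfies
$$(1+\omega)(g_t-f_t)=u_{t+1}+\omega v_t,\qquad(1+\omega)(f_{t+1}-g_t)=v_{t+1}+\omega u_{t+1}.$$
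Eliminating the velocities gives
$$f_{t+1}+\omega f_t=(1+\omega)K_Bg_t,\qquad g_{t+1}+\omega g_t=(1+\omega)K_Af_{t+1}.$$
Since $4\omega/(1+\omega)^2=1-1/\kappa$, these imply, for $t\ge1$,
$$f_{t+1}=2\omega\hat Kf_t-\omega^2f_{t-1},\qquad\hat K=\frac{2K}{1-1/\kappa}-I .$$
Therefore
$$f_t=\omega^{t-1}\mathsf U_{t-1}(\hat K)f_1-\omega^t\mathsf U_{t-2}(\hat K)f_0,$$
where $\mathsf U_n$ is the Chebyshev polynomial of the second kind and $\mathsf U_{-1}=0$.

On $[-1,1]$ we have $|\mathsf U_n|\le n+1$, and Markov's inequality gives $|\mathsf U_n'|\le n^2(n+1)$. Applying (10) and changing norms, we obtain
$$\|f_t\|\le C\sqrt\kappa\,(t+1)^3\omega^t .$$
The same bound holds for $g_t$, which obeys the same recurrence with $K_AK_B$ in place of $K$. Summing the velocity recursions in (4) costs at most one more factor $t+1$, and $e_t=f_t-\theta u_t$. Since $\omega\le e^{-2/\sqrt\kappa}$,
$$\|J^t\|\le C\sqrt\kappa\,(t+1)^4\omega^t\le Ne^{-t/\sqrt\kappa},\qquad N:=C\kappa^{5/2}\ge1 . \tag{11}$$

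**Step 2: the remainder.** Write a state as $\xi=(W-W_\star,U,V)$, and let $\Pi$ be the orthogonal projection onto $T\times T_A\times T_B$. Since $P_W$ and $P$ have equal rank, in spectral norm
$$\|P_W-P\|_2=\|(I-P_W)P\|_2=\|(I-P_W)(W_\star-W)W_\star^+\|_2\le\|W-W_\star\|/\delta_0 . \tag{12}$$
The same bound holds for $Q_W-Q$. The three components of $\xi-\Pi\xi$ are
$$(P_W-P)(W-W_\star)(I-Q),\qquad(P_W-P)U,\qquad V(Q_W-Q).$$
Hence $\|\xi-\Pi\xi\|\le C\|\xi\|^2/\delta_0$.

Suppose $\|\xi\|/\delta_0$ is below a small absolute constant. Then the matrices $X,\bar W,Y,W'$ in (3) lie within $C\|\xi\|$ of $W_\star$. They have rank at most $r$, and hence exactly $r$.

In (3), replace each gradient by its linear Taylor term, each projection by $P$ or $Q$, and $\xi$ by $\Pi\xi$. The result is (4). By (12) and the bounds $h\Lambda\le4$ and $h\Gamma\le4/\delta_0$, each replacement costs at most $C\|\xi\|^2/\delta_0$. Thus
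$$\|\xi'-J\Pi\xi\|\le C\|\xi\|^2/\delta_0 . \tag{13}$$

**Step 3: induction.** Suppose $\|\xi_j\|\le2Ne^{-j/\sqrt\kappa}\|\xi_0\|$ for all $j<t$. For small $c$, (13) applies to these states. Combining it with (11),
$$\|\xi_t\|\le Ne^{-t/\sqrt\kappa}\|\xi_0\|+\sum_{j<t}Ne^{-(t-1-j)/\sqrt\kappa}\,\frac{C\|\xi_j\|^2}{\delta_0}\le Ne^{-t/\sqrt\kappa}\|\xi_0\|\Big(1+\frac{CN^2\sqrt\kappa\,\|\xi_0\|}{\delta_0}\Big).$$
We have $N^2\sqrt\kappa\le C\kappa^6$ and $\|\xi_0\|=\|W_0-W_\star\|\le c\,\delta_0\kappa^{-6}$. The last factor is therefore at most $2$ for small $c$, which closes the induction. ∎

### C.6 Proof of Corollary 1

Here $He=\Pi_T(e\Sigma)$. Let $\lambda_1$ and $\lambda_r$ be the largest and smallest eigenvalues of $Z^\top\Sigma Z$. Then $\lambda_{\rm core}=\lambda_1$.

Take an eigenvector $b$ of $Z^\top\Sigma Z$ for $\lambda_r$, and a nonzero vector $a$ with $Pa=0$. The matrix $y=ab^\top Z^\top$ lies in $T_B\cap\mathcal C^\perp$ and satisfies
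$$Hy=y\Sigma ZZ^\top=\lambda_ry .$$

If $\rho\ge1$, there is nothing to prove. Otherwise Theorem 1(b) gives $\eta\le2/\lambda_1$, and Lemma 2(iv) gives $1-\rho\le2\eta\lambda_r\le4\lambda_r/\lambda_1$. ∎
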